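\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\ii}{\mathbf{i}}
\newcommand{\cont}{\mathrm{cont}}
\DeclareMathOperator{\tr}{tr}

\title{Counting the neurons in a multi-neuronal spike train:\\
a short proof of strong consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An electrode in the brain usually records several neurons at once, and their
number $\nu$ is unknown. Li and Loh (2011) estimated $\nu$ by counting the
large eigenvalues of a trigonometric moment matrix, and showed that the count
is strongly consistent even when a fixed proportion of the spikes overlap.
This article gives a shorter proof, in which the required spectral gap comes
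from the mean and variance of $\nu$ eigenvalues. A weighted form of the same
calculation yields the explicit eigenvalue bounds of Li and Loh with their
constants. Neither argument transfers the spectrum to a Gram matrix or uses
the Hoffman--Wielandt inequality.
\end{abstract}

\section{Introduction}\label{sec1}

Neurons signal by brief voltage pulses called spikes. Before a recorded spike
train can be analyzed, one has to decide how many neurons contributed to it
[cf.\ Lewicki (1998), Brown, Kass and Mitra (2004)]. A neuron firing alone
produces an \textit{isolated spike}, whose shape identifies that neuron.
Neurons firing almost together produce an \textit{overlapping spike}, whose
shape varies with the delays between them. The task is therefore to count the
atoms of a distribution that also has a continuous part and is observed with
noise.

We work in the model of Li and Loh (2011). After projection onto a fixed
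direction, the spikes are i.i.d.\ real random variables
\[
X_i=\theta_i+\tilde Y_i\qquad\forall i=1,\ldots,n,
\]
where the noise $\tilde Y_i$ is independent of the signal $\theta_i$, and the
signal has distribution
\begin{equation}\label{eq:model}
\sum_{j=1}^{\nu}\pi_j\delta_{\mu_j}(dx)+\pi_{\cont}f_{\cont}(x)\,dx .
\end{equation}
Here $\mu_1,\ldots,\mu_\nu$ are distinct points of $[0,2\pi)$, the weights
satisfy $\pi_1\geq\cdots\geq\pi_\nu>0$, the number
$\pi_{\cont}=1-\sum_j\pi_j\geq0$ is the proportion of overlapping spikes, and
$f_{\cont}$ is a probability density. The noise distribution is unknown, but
the spike-free parts of the recording supply an i.i.d.\ sample
$Y_1,\ldots,Y_m$ from it.

The main result of Li and Loh is the strong consistency of a method-of-moments
estimator $\hat\nu$ (their Theorem 2). It rests on a gap in the spectrum of a
moment matrix (their Corollary 1), which they deduce from two-sided bounds on
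every eigenvalue (their Theorem 1). To obtain these bounds they use the
singular value decomposition to transfer the spectrum of the atomic part to a
$\nu\times\nu$ Gram matrix, compare that matrix with its diagonal by the
inequality of Hoffman and Wielandt (1953), and add the continuous part by
Weyl's inequality. Weyl's inequality could also serve in the middle step, but
the transfer and the comparison would both remain.

The aim of this article is to prove all three results without those two steps.
For consistency, the weights can be discarded. The unweighted atomic matrix of
order $p+1$ has rank at most $\nu$, and its first two traces show that its
$\nu$ leading eigenvalues have mean $p+1$ and variance bounded in $p$. Each of
them is thus within a constant of $p+1$, and the gap follows. For the explicit
bounds, we keep the weights and expand a similar trace in the Gram--Schmidt
basis of the atoms, taken heaviest first.

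Moment matrices were applied to the order of a mixture by Lindsay (1989) and
by Dacunha-Castelle and Gassiat (1997). Gassiat and Naulet (2026) obtain
minimax rates for eigenvalue thresholding in uncontaminated Gaussian mixtures.
They too replace the weights by the smallest one, and they bound the spectrum
through a Gram matrix and interpolating polynomials. Moitra (2015) bounds the
singular values of Vandermonde matrices by means of extremal functions. Those
methods seek the sharp dependence on the separation of the atoms, which is
neither needed nor claimed here.

The devices used below are classical. Locating eigenvalues by their mean and
variance is the method of Wolkowicz and Styan (1980), and the trace of the
square of a sum of rank-one matrices is the frame potential of Benedetto and
Fickus (2003). The Gram--Schmidt inequality (\ref{eq:order}) is a relative of
the monotonicity properties of QR-type algorithms [cf.\ Deift et al.\ (1991),
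Lagarias (1991)]. The bound (\ref{eq:cont}) on the continuous part
[cf.\ Grenander and Szeg\H{o} (1958)] and the final appeal to the strong law
are the same as in Li and Loh (2011).

Section \ref{sec2} defines the moment matrices and states the eigenvalue
bounds, Theorem \ref{tm1}. Section \ref{sec3} defines $\hat\nu$ and states its
consistency, Theorem \ref{tm2}. Section \ref{sec4} comments on the scope of
the argument. The proofs are collected in the Appendix, and those of the two
theorems can be read in either order. For Hermitian matrices, $\lambda_i(H)$
is the $i$th largest eigenvalue of $H$, and $H\preceq H'$ means that $H'-H$ is
positive semidefinite. A star denotes the conjugate transpose, and
$\ii=\sqrt{-1}$.

\section{Trigonometric moment matrices}\label{sec2}

Let $p\geq\nu$ be an integer and put $N=p+1$. Define
\[
u(x)=(1,e^{-\ii x},\ldots,e^{-\ii px})^{\top},\qquad
T_p(x)=u(x)u(x)^*,\qquad M_p=E[T_p(\theta_1)].
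\]
Write $u_j=u(\mu_j)$, and wrap the continuous part of (\ref{eq:model}) around
the circle by setting
\[
g(x)=2\pi\,\pi_{\cont}\sum_{l=-\infty}^{\infty}f_{\cont}(x+2\pi l),\qquad
a=\inf_{0\leq x<2\pi}g(x),\qquad b=\sup_{0\leq x<2\pi}g(x).
\]
Then
\begin{equation}\label{eq:split}
M_p=\sum_{j=1}^{\nu}\pi_ju_ju_j^*+C,\qquad
C=\frac1{2\pi}\int_0^{2\pi}T_p(x)g(x)\,dx .
\end{equation}
Except in Proposition \ref{pr1}, we take $b$ to be finite. This is also the
setting of Li and Loh, whose bounds are written with the maximum of $g$. The
matrix $T_p(x)$ is positive semidefinite and its average over $[0,2\pi)$ is
the identity $I$. Hence
\begin{equation}\label{eq:cont}
0\preceq aI\preceq C\preceq bI .
\end{equation}
Also $\|u_j\|^2=N$, while summing a geometric series gives
\begin{equation}\label{eq:geom}
|u_j^*u_k|
=\biggl|\frac{1-e^{\ii N(\mu_j-\mu_k)}}{1-e^{\ii(\mu_j-\mu_k)}}\biggr|
\leq\frac{2}{|1-e^{\ii(\mu_j-\mu_k)}|}\qquad\forall j\neq k .
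\end{equation}
With sums taken over ordered pairs, let
\[
R_p=\biggl(\sum_{j\neq k}\pi_j\pi_k|u_j^*u_k|^2\biggr)^{1/2},\qquad
K=\biggl(\sum_{j\neq k}\frac{4}{|1-e^{\ii(\mu_j-\mu_k)}|^2}\biggr)^{1/2}.
\]
By (\ref{eq:geom}), $R_p$ is exactly the square-root term in the bounds of Li
and Loh, and $R_p\leq K$. The constant $K$ does not depend on $p$.

\begin{theorem}[Li and Loh (2011), Theorem 1]\label{tm1}
In the model (\ref{eq:model}), for every $p\geq\nu$,
\begin{align}
(p+1)\pi_i+a-R_p&\leq\lambda_i(M_p)\leq(p+1)\pi_i+b+R_p
&&\forall i=1,\ldots,\nu,\label{eq:top}\\
a&\leq\lambda_i(M_p)\leq b
&&\forall i=\nu+1,\ldots,p+1.\label{eq:rest}
\end{align}
\end{theorem}

Since $R_p\leq K$, the behavior for large $p$ can be read off at once.

\begin{corollary}\label{cy1}
As $p\to\infty$, $\lambda_i(M_p)=(p+1)\pi_i+O(1)$ for each $i\leq\nu$, and
$\lambda_{\nu+1}(M_p)=O(1)$.
\end{corollary}

\section{Consistency of the method-of-moments estimator for $\nu$}\label{sec3}

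Suppose that the noise satisfies
\begin{equation}\label{eq:noise}
E(e^{-\ii kY_1})\neq0\qquad\forall k=1,\ldots,p .
\end{equation}
Given $\gamma>0$, Li and Loh define the Hermitian matrix $\hat M_p$ of order
$N$ and the estimator $\hat\nu$ by
\[
(\hat M_p)_{j,k}
=\frac{n^{-1}\sum_{i=1}^ne^{-\ii(j-k)X_i}}{m^{-1}\sum_{l=1}^me^{-\ii(j-k)Y_l}},
\qquad
\hat\nu=\#\bigl\{i:\lambda_i(\hat M_p)>\gamma\sqrt{p+1}\bigr\}.
\]
If a denominator vanishes, we set $\hat\nu=0$.

\begin{theorem}[Li and Loh (2011), Corollary 1 and Theorem 2]\label{tm2}
Assume the model (\ref{eq:model}) and let $\gamma>0$.
\begin{enumerate}
\item[\textup{(i)}] There is an integer $p_\gamma\geq\nu$ such that every
$p\geq p_\gamma$ satisfies
\begin{equation}\label{eq:gap}
\lambda_\nu(M_p)>\gamma\sqrt{p+1}>\lambda_{\nu+1}(M_p).
\end{equation}
\item[\textup{(ii)}] For any fixed $p\geq\nu$ satisfying (\ref{eq:noise}) and
(\ref{eq:gap}), $\hat\nu\to\nu$ almost surely as $\min(m,n)\to\infty$.
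\end{enumerate}
\end{theorem}

The proof shows that (\ref{eq:gap}) holds as soon as $p\geq\nu$ and
\begin{equation}\label{eq:explicit}
\sqrt{p+1}>\max\bigl\{b/\gamma,\ \gamma/\pi_\nu+\sqrt K\bigr\}.
\end{equation}

We close this section with a supplement on the assumption $b<\infty$, which
can be weakened but cannot be dropped. It plays no part in the proofs of the
two theorems.

\begin{proposition}\label{pr1}
Theorem \ref{tm2} remains true if $b<\infty$ is replaced by
$\int_0^{2\pi}g^2<\infty$. Part \textup{(i)} can fail if one assumes only that
$\int_0^{2\pi}g^r<\infty$ for all $1\leq r<2$.
\end{proposition}

\section{Concluding remarks}\label{sec4}

The consistency of $\hat\nu$ comes down to the sum of squares
(\ref{eq:variance}) and the comparison (\ref{eq:sandwich}) in the Appendix.
There is no need to match eigenvalues with individual neurons. That matching
is required only for Theorem \ref{tm1}, where the order of the Gram--Schmidt
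process provides it. The process also gives a little more than eigenvalue
bounds: (\ref{eq:matrix}) places $M_p$ itself between two matrices that are
diagonal in an explicit basis.

As in Li and Loh (2011), the proportion of overlapping spikes need not be
small, the atoms need no minimum separation, and $m$ and $n$ may grow at
unrelated rates. Their paper also contains a mean square error bound for the
estimated eigenvalues (their Theorem 3), which guides the choice of tuning
parameters. It does not enter the consistency theorem and is not revisited
here.

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{tm1}]
Put $v_j=\sqrt{\pi_j}\,u_j$ and $d_j=\|v_j\|^2=N\pi_j$, so that
$d_1\geq\cdots\geq d_\nu$. By the Gram--Schmidt process, choose orthonormal
$q_1,\ldots,q_\nu\in\mathbb C^N$ such that each $v_k$ lies in the span of
$q_1,\ldots,q_k$. Let
\[
A=\sum_{j=1}^\nu v_jv_j^*,\qquad
D=\sum_{j=1}^\nu d_jq_jq_j^*,\qquad
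P=\sum_{j=1}^\nu q_jq_j^* .
\]
Because the $d_j$ are nonincreasing,
\begin{equation}\label{eq:order}
v_k^*Dv_k=\sum_{j\leq k}d_j|q_j^*v_k|^2\geq d_k\|v_k\|^2=d_k^2 .
\end{equation}
Expanding the square therefore gives
\[
\tr[(A-D)^2]
=\sum_{j,k}|v_j^*v_k|^2-2\sum_kv_k^*Dv_k+\sum_kd_k^2
\leq\sum_{j\neq k}|v_j^*v_k|^2=R_p^2 .
\]
So the eigenvalues of $A-D$ lie in $[-R_p,R_p]$. As $A-D=P(A-D)P$, it follows
that $-R_pP\preceq A-D\preceq R_pP$. Adding (\ref{eq:cont}) and using
$M_p=A+C$, we obtain
\begin{equation}\label{eq:matrix}
D-R_pP+aI\preceq M_p\preceq D+R_pP+bI .
\end{equation}
The $i$th largest eigenvalue of the right side is $d_i+R_p+b$ for $i\leq\nu$,
and $b$ for $i>\nu$. That of the left side is at least $d_i-R_p+a$ for
$i\leq\nu$. Finally, $M_p\succeq C\succeq aI$. Lemma \ref{la1} below turns
these comparisons into (\ref{eq:top}) and (\ref{eq:rest}).
\end{proof}

The lemma is the standard monotonicity of eigenvalues.

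\begin{lemma}\label{la1}
If $H\preceq H'$ are Hermitian of order $N$, then
$\lambda_i(H)\leq\lambda_i(H')$ for all $i$.
\end{lemma}

\begin{proof}
The span of the first $i$ orthonormal eigenvectors of $H$ and the span of the
last $N-i+1$ of $H'$ have dimensions adding to $N+1$, so they share a unit
vector $z$. Then $\lambda_i(H)\leq z^*Hz\leq z^*H'z\leq\lambda_i(H')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tm2}]
(i) The matrix $W=\sum_{j=1}^\nu u_ju_j^*$ is positive semidefinite, with rank
at most $\nu$ and trace $\nu N$. Hence $\lambda_i(W)=0$ for $i>\nu$ and, by
(\ref{eq:geom}),
\begin{equation}\label{eq:variance}
\sum_{i=1}^{\nu}[\lambda_i(W)-N]^2=\tr(W^2)-\nu N^2
=\sum_{j\neq k}|u_j^*u_k|^2\leq K^2 .
\end{equation}
In particular $\lambda_\nu(W)\geq N-K$. By (\ref{eq:split}) and
(\ref{eq:cont}),
\begin{equation}\label{eq:sandwich}
\pi_\nu W\preceq M_p\preceq W+bI .
\end{equation}
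Lemma \ref{la1} gives $\lambda_\nu(M_p)\geq\pi_\nu(N-K)$ and
$\lambda_{\nu+1}(M_p)\leq b$. The threshold $\gamma\sqrt N$ lies strictly
between $b$ and $\pi_\nu(N-K)$ for all large $N$, in particular under
(\ref{eq:explicit}).

(ii) By the strong law of large numbers, (\ref{eq:noise}) and the independence
of signal and noise, almost surely
\[
(\hat M_p)_{j,k}\to\frac{E(e^{-\ii(j-k)X_1})}{E(e^{-\ii(j-k)Y_1})}
=E(e^{-\ii(j-k)\theta_1})=(M_p)_{j,k}\qquad\forall j,k
\]
as $\min(m,n)\to\infty$. Thus the spectral norm $\delta$ of $\hat M_p-M_p$
tends to $0$. Since $M_p-\delta I\preceq\hat M_p\preceq M_p+\delta I$, Lemma
\ref{la1} shows that the strict inequalities (\ref{eq:gap}) eventually hold
for $\hat M_p$ as well, and then $\hat\nu=\nu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr1}]
Suppose that $\int_0^{2\pi}g^2<\infty$, and let $L=\gamma\sqrt N/2$. From
$g\leq L+L^{-1}g^2\mathbf 1\{g>L\}$ and $0\preceq T_p(x)\preceq NI$ we get
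$0\preceq C\preceq b_NI$, where
\[
b_N=L+\frac{N}{2\pi L}\int_0^{2\pi}g^2\mathbf 1\{g>L\}\,dx
=\Bigl(\frac\gamma2+o(1)\Bigr)\sqrt N
\]
by dominated convergence. The proof of Theorem \ref{tm2} now applies with
$b_N$ in place of $b$.

For the second assertion, take $\nu=2$, $\mu_j=2\pi j/3$,
$\pi_1=\pi_2=\pi_{\cont}=1/3$ and $f_{\cont}(x)=1/(2\sqrt x)$ on $(0,1)$. Then
$g^r$ is integrable for $1\leq r<2$. Let $N$ be a multiple of $3$, so that the
vectors $w_j=u(2\pi j/3)/\sqrt N$, $j=0,1,2$, are orthonormal. Consider the
seminorm $|z|_M=(z^*M_pz)^{1/2}$, which is at most $\sqrt N\|z\|$. The
interval $[0,1/N]$ has probability $1/(3\sqrt N)$ under (\ref{eq:model}), and
on it $|w_0^*u(x)|\geq\sqrt N\cos1\geq\sqrt N/2$. Hence
$|w_0|_M^2\geq\sqrt N/12$.

In the span of $w_0,w_1,w_2$, choose a unit vector $z$ orthogonal to the two
leading eigenvectors of $M_p$. Write $z=cw_0+y$ with $y$ in the span of
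$w_1,w_2$. The atoms alone give $|z|_M^2\geq N\|y\|^2/3\geq|y|_M^2/3$, so
$|c|\,|w_0|_M\leq|z|_M+|y|_M\leq3|z|_M$. Consequently,
\[
1=|c|^2+\|y\|^2\leq\Bigl(\frac{108}{\sqrt N}+\frac3N\Bigr)|z|_M^2
\leq\frac{111}{\sqrt N}\,\lambda_3(M_p).
\]
For $\gamma<1/111$, (\ref{eq:gap}) thus fails whenever $3$ divides $p+1$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}\textsc{Benedetto, J. J.} and \textsc{Fickus, M.}
(2003). Finite normalized tight frames. \textit{Adv. Comput. Math.}
\textbf{18} 357--385.

\textsc{Brown, E. N., Kass, R. E.} and \textsc{Mitra, P. P.} (2004). Multiple
neural spike train data analysis: State-of-the-art and future challenges.
\textit{Nature Neuroscience} \textbf{7} 456--461.

\textsc{Dacunha-Castelle, D.} and \textsc{Gassiat, \'E.} (1997). The
estimation of the order of a mixture model. \textit{Bernoulli} \textbf{3}
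279--299.

\textsc{Deift, P. A., Rivera, S., Tomei, C.} and \textsc{Watkins, D. S.}
(1991). A monotonicity property for Toda-type flows. \textit{SIAM J. Matrix
Anal. Appl.} \textbf{12} 463--468.

\textsc{Gassiat, \'E.} and \textsc{Naulet, Z.} (2026). Minimax estimation of
the order of separated Gaussian location mixtures. arXiv:2612.04129.

\textsc{Grenander, U.} and \textsc{Szeg\H{o}, G.} (1958). \textit{Toeplitz
Forms and Their Applications}. Univ. California Press, Berkeley.

\textsc{Hoffman, A. J.} and \textsc{Wielandt, H. W.} (1953). The variation of
the spectrum of a normal matrix. \textit{Duke Math. J.} \textbf{20} 37--39.

\textsc{Lagarias, J. C.} (1991). Monotonicity properties of the Toda flow, the
QR-flow, and subspace iteration. \textit{SIAM J. Matrix Anal. Appl.}
\textbf{12} 449--462.

\textsc{Lewicki, M. S.} (1998). A review of methods for spike sorting: The
detection and classification of neural action potentials. \textit{Network:
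Comput. Neural Syst.} \textbf{9} R53--R78.

\textsc{Li, M.} and \textsc{Loh, W.-L.} (2011). Estimating the number of
neurons in multi-neuronal spike trains. \textit{Ann. Appl. Statist.}
\textbf{5} 176--200. arXiv:1104.2717.

\textsc{Lindsay, B. G.} (1989). Moment matrices: Applications in mixtures.
\textit{Ann. Statist.} \textbf{17} 722--740.

\textsc{Moitra, A.} (2015). Super-resolution, extremal functions and the
condition number of Vandermonde matrices. In \textit{Proc. 47th ACM Symposium
on Theory of Computing} 821--830. arXiv:1408.1681.

\textsc{Wolkowicz, H.} and \textsc{Styan, G. P. H.} (1980). Bounds for
eigenvalues using traces. \textit{Linear Algebra Appl.} \textbf{29} 471--506.

\endgroup

\end{document}
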